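# Sharp Sensing-Range Thresholds for Distance-Based Prescribed Performance Formation Control Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikou, Verginis and Dimarogonas gave a decentralized, model-free protocol that achieves distance and orientation formation with prescribed performance on trees. We determine how far the tree assumption can be relaxed for $N\ge4$ spheres of equal radius $r$ and sensing range $s$, when collision and connectivity constraints are imposed on the edges only. Among connected graphs whose distance constraints are generically independent in 3D, the largest number of edges for which the unchanged protocol keeps its guarantee from every admissible initial configuration is $N-1$ for $s>4r$, $2N-3$ for $2\sqrt2\,r<s\le4r$, and $3N-6$ for $2r<s\le2\sqrt2\,r$. For every $s>2\sqrt2\,r$ we find all such graphs: they are assembled from edges, triangles (if $s\le4r$) and pentagons (if $s\le3r$). For $s>4r$, trees remain the only possibility among independent graphs for any controller, even a centralized one, whose motions depend continuously on the initial configuration.

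## 1. Introduction

In distance-based formation control, a team of agents regulates the lengths of the edges of a sensing graph (Oh et al., 2015). Additional edges constrain the shape more tightly, and a generic formation of $N$ agents in 3D needs $3N-6$ of them to be rigid.

Prescribed performance control (Bechlioulis and Rovithakis, 2008) keeps each error inside a shrinking funnel. Nikou et al. (2016) applied it to rigid bodies with unknown dynamics. Their funnels open to the whole interval between collision and loss of connectivity, so their guarantee covers every admissible initial configuration. Their graph must be a tree, as in the sequel by Verginis et al. (2019).

Rigid graphs are treated by Mehdifar et al. (2020), under the condition that the initial funnels are sufficiently narrow. Schaa et al. (2026) consider higher-order agents on trees and on minimally infinitesimally rigid frameworks. For gradient laws without funnels, Dimarogonas and Johansson (2008) showed that a tree is necessary and sufficient for global stabilization by their law, and Chen et al. (2017) obtained almost global stabilization of triangulated formations in the plane.

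We ask on which graphs the full guarantee of Nikou et al. survives. We consider agents of equal size and range, constrained along the edges of a connected graph that is generically independent in 3D. The answer depends on $\kappa=s/(2r)$.

| Ratio | Graphs on which the protocol succeeds | Most edges ($N\ge4$) |
|---|---|---|
| $\kappa>2$ | exactly the trees | $N-1$ |
| $3/2<\kappa\le2$ | exactly the $K_4$-free chordal graphs | $2N-3$ |
| $\sqrt2<\kappa\le3/2$ | exactly those glued from edges, triangles and pentagons along cliques | $2N-3$ |
| $1<\kappa\le\sqrt2$ | a class containing all $K_5$-free chordal graphs | $3N-6$ |

We also show that no continuous controller improves the first row. On cycles and on independent chordal graphs, none improves on the protocol for any $\kappa$.

The stability proof adapts that of Nikou et al., and the main contribution lies in the converse results. These draw on established ideas: stresses as critical points of sphere configurations (Baryshnikov et al., 2014), long sets of edges in polygons (Hausmann and Knutson, 1998), and topological obstructions to continuous feedback (Bhat and Bernstein, 2000).

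Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the results, Section 5 gives an example, and Section 6 concludes. A graph-theoretic lemma is proved in Appendix A.

## 2. Notation and Preliminaries

### 2.1 Notation

The closed unit ball of $\mathbb R^3$ is $\mathbb B$, and the unit sphere is $\mathbb S^2$. In estimates, $c$ and $C$ denote positive constants that do not depend on time.

### 2.2 Prescribed Performance Control

A *performance function* has the form $\rho(t)=(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$, with $l>0$ and $0<\rho_\infty<\rho_0$. Given $C^-,C^+>0$, the *funnel* of a scalar error $e$ is $-C^-\rho<e<C^+\rho$. With $\xi=e/\rho$, the *transformed error* and the *weight* are

$$
\varepsilon=\ln\frac{1+\xi/C^-}{1-\xi/C^+},\qquad
\lambda=\varepsilon\Big(\frac1{C^-\rho+e}+\frac1{C^+\rho-e}\Big).\tag{1}
$$

The weight has the sign of $e$, and

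$$
|\lambda|\ge c|\varepsilon|,\qquad \tfrac{d}{dt}\tfrac12\varepsilon^2=\lambda(\dot e-\dot\rho\,\xi).\tag{2}
$$

### 2.3 Graph Theory

Let $G=(V,E)$ have $N$ vertices and $M$ edges. We write $E(S)$ for the set of edges within $S\subseteq V$. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. We use three classical facts (Diestel, 2017).

- A connected 4-regular graph other than $K_5$ is 4-colorable (Brooks).
- A chordal graph has a vertex whose neighbors form a clique. It is complete or has a clique cutset, possibly empty.
- A graph with at least two vertices and no $K_4$ minor has two vertices of degree at most two.

For $p\in\mathbb R^{3N}$ and an edge $k=\{i,j\}$, let $m_k(p)=\|p_i-p_j\|^2$. The *rigidity matrix* is $R(p)=\partial m/\partial p$. A *stress* at $p$ is a nonzero $\omega\in\mathbb R^M$ with $R(p)^\top\omega=0$, that is,

$$
\sum_{j:\{i,j\}\in E}\omega_{ij}(p_i-p_j)=0\quad\text{for all }i.\tag{3}
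$$

A stress is *flat* if the endpoints of the edges in its support are coplanar.

The graph is *independent* if $R(p)$ has rank $M$ for some $p$. Trees and minimally rigid graphs are independent. Counting rigid motions gives $|E(S)|\le3|S|-6$ for $|S|\ge3$. Hence an independent graph has no $K_5$, and its vertices can be ordered so that each has at most five earlier neighbors. In particular, it is 6-colorable.

We call a graph *sparse* if $|E(S)|\le2|S|-3$ for all $|S|\ge2$. Every subgraph of a sparse graph has a vertex of degree at most three, so sparse graphs are 4-colorable.

## 3. Problem Formulation

### 3.1 System Model

Agent $i$ has position $p_i$, Euler angles $q_i$ (taken as real numbers), pose $x_i=(p_i,q_i)$ and velocity $v_i\in\mathbb R^6$. It obeys

$$
\dot x_i=J_i(x_i)v_i,\qquad M_i(x_i)\dot v_i+f_i(x_i,v_i,t)=u_i .
$$

Here $J_i=\operatorname{diag}(I_3,J_q(q_i))$ contains the Euler angle Jacobian. The term $f_i$ collects Coriolis, gravity and disturbance forces. Since the team may drift, we use uniform versions of the hypotheses of Nikou et al.

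**Assumption 1.** The unknown $M_i$ and $f_i$ are continuous. The matrices $M_i$ are symmetric, bounded and uniformly positive definite. The term $f_i$ is bounded whenever $v_i$ is. Along the solutions considered, the pitch angles stay in a compact subset of $(-\pi/2,\pi/2)$.

We choose units with $2r=1$, so that $s=\kappa>1$. For a prescribed connected graph $G$, the admissible configurations are

$$
X=\{p:\ 1<\|p_i-p_j\|<\kappa\ \text{ for all }\{i,j\}\in E\}.
$$

Non-neighbors are unconstrained. In particular, $G$ need not contain every pair that is initially within range. Desired distances $d_k\in(1,\kappa)$ are *feasible* if some $p\in X$ realizes them. Desired relative orientations are differences of arbitrary vectors $q_i^*$.

Let $B=D^\top\otimes I_3$, where $D$ is the incidence matrix. The protocol of Nikou et al. is

$$
\dot p_{\rm des}=-R(p)^\top\lambda,\quad
\dot q_{\rm des}=-B^\top\mu,\quad
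v_{i,\rm des}=J_i^{-1}\dot x_{i,\rm des},\quad
u_i=-\gamma_i\nu_i,\tag{4}
$$

with gains $\gamma_i>0$ and the following weights (1).

- $\lambda_k$ belongs to $e_k=m_k(p)-d_k^2$, with $C_k^-=d_k^2-1$, $C_k^+=\kappa^2-d_k^2$ and $\rho_k(0)=1$.
- $\mu$ and $\nu_i$ belong to the components of $e^q=B(q-q^*)$ and $e_i^v=v_i-v_{i,\rm des}$, with $C^\pm=1$ and funnels that contain the initial errors.

### 3.2 Problem Statement

We say that (4) *succeeds on $G$* if every maximal solution stays in its funnels for all $t\ge0$, with bounded transformed errors, velocities and inputs. This is required, under Assumption 1, for all plants, all feasible targets, all initial states with $p(0)\in X$, and all performance functions and gains as above.

**Problem 1.** Given $\kappa$, determine the connected independent graphs on which (4) succeeds, and decide whether other controllers can do better.

**Remark 1.** The theorem of Nikou et al. allows every $d\in(1,\kappa)^M$. If $G$ is not independent, almost every such $d$ is infeasible by Sard's theorem. Independence is therefore necessary for any extension of that statement.

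## 4. Problem Solution

### 4.1 Constructible Graphs

**Definition 1.** The class $\mathcal C_\kappa$ consists of the graphs obtained from one vertex by repeating these operations.

1. Join a new vertex to one existing vertex.
2. Join the ends of an existing edge by a new path with $\ell-1$ edges, where $\ell\ge3$ is odd and $\kappa\le(\ell+1)/(\ell-1)$.
3. If $\kappa\le\sqrt2$, join a new vertex to the vertices of an existing triangle.

**Lemma 1.** If $G\in\mathcal C_\kappa$, then $R(p)$ has rank $M$ on all of $X$, and every $d\in(1,\kappa)^M$ is feasible.

*Proof.* By induction, it suffices to show that a solution of (3) vanishes on the edges added last. This is immediate for operation 1.

For operation 2, suppose that one coefficient on the new path is nonzero. By (3), all of them are nonzero and the new cycle is collinear. At least $(\ell+1)/2$ of its edges point one way, and the others have the same total length. This gives $\ell+1<\kappa(\ell-1)$, a contradiction.

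For operation 3, a nonzero coefficient makes the four points coplanar. Some three of any four coplanar points form an angle of at least $\pi/2$. The opposite side is then longer than $\sqrt2$, a contradiction.

The operations preserve 4-colorability, so placing the color classes on a regular tetrahedron shows that $X\ne\emptyset$. The set $m(X)$ is open because $m$ is a submersion. It is closed in $(1,\kappa^2)^M$ because configurations are bounded modulo translations. Hence it is the whole box. ∎

### 4.2 Stability Analysis

**Theorem 1.** For every $\kappa>1$, protocol (4) succeeds on every $G\in\mathcal C_\kappa$.

*Proof.* Consider a maximal solution on $[0,\tau_{\max})$ and fix $t_0\in(0,\tau_{\max})$. All errors lie in their funnels, so $e^q$ and $e^v$ are bounded.

**Phase A: distances.** For $t\ge t_0$ we have $\rho_k(t)\le\rho_k(t_0)<1$. Modulo translations, $p(t)$ therefore stays in a compact subset of $X$. Lemma 1 gives $\|R^\top\lambda\|\ge c\|\lambda\|$ there, even if $R$ loses rank on the boundary of $X$. By (2), $V_1=\frac12\sum_k\varepsilon_k^2$ satisfies

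$$
\dot V_1\le-\|R^\top\lambda\|^2+C\|\lambda\| .
$$

The right side is negative when $V_1$ is large, so $V_1$ is bounded.

**Phase B: orientations.** Here $B^\top$ may have a kernel, and we use the signs of the weights (compare Lee et al., 2023). A component with $|\xi|\ge1/2$ satisfies $\mu_je^q_j\ge c|\mu_j|$, and the other weights are bounded. Thus $\mu^\top e^q\ge c\|\mu\|-C$.

The vector $e^q$ is bounded and lies in the range of $B$, so $e^q=By$ with $y$ bounded. It follows that $\|B^\top\mu\|\ge c\|\mu\|-C$. The function $V_2=\frac12\|\varepsilon^q\|^2$ satisfies $\dot V_2\le-\|B^\top\mu\|^2+C\|\mu\|$, so it is bounded as well.

**Phase C: velocities.** The normalized pose errors now stay in compact subsets of their intervals. Hence $v_{\rm des}$, $v$ and $\dot v_{\rm des}$ are bounded, and

$$
\tfrac{d}{dt}\tfrac12\|\varepsilon_i^v\|^2\le-\gamma_i\nu_i^\top M_i^{-1}\nu_i+C\|\nu_i\| .
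$$

So $\varepsilon_i^v$ and $u_i$ are bounded. If $\tau_{\max}$ were finite, the solution would remain in a compact subset of the domain of the closed loop, contradicting maximality. ∎

### 4.3 Failure at a Flat Stress

A loss of rank invalidates Phase A. The next lemma shows that a flat stress also invalidates the conclusion. The weights can diverge along the stress while their effects on the agents cancel.

**Lemma 2.** If some $p^\circ\in X$ has a flat stress, then (4) does not succeed on $G$. There are feasible distances, performance functions and a bounded continuous disturbance for which unit-mass agents, started at rest, reach a funnel boundary at $t=1$.

*Proof.* Choose a flat stress $\omega$ with minimal support $S$. Let $n$ be a unit normal of a plane containing the endpoints of $S$, and put $m^\circ=m(p^\circ)$. A subscript $S$ selects the rows in $S$. By minimality, the range of $R_S(p^\circ)$ is $\omega^\perp\subset\mathbb R^S$. This range is attained by displacements orthogonal to $n$.

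The quadratic form $\Omega(z)=\sum_{\{i,j\}\in S}\omega_{ij}(z_i-z_j)^2$ on $\mathbb R^N$ is nonzero. After changing the sign of $\omega$ if necessary, fix $z$ with $\Omega(z)<0$.

**Phase A: the target.** For small $\eta$ and $k\in S$, define $m_k^*(\eta)$ by

$$
\frac{m_k^\circ-m_k^*}{m_k^*-1}=\frac{\eta}{|\omega_k|}\ \text{ if }\omega_k>0,\qquad
\frac{m_k^*-m_k^\circ}{\kappa^2-m_k^*}=\frac{\eta}{|\omega_k|}\ \text{ if }\omega_k<0.\tag{5}
$$

Then $m^*(0)=m_S^\circ$ and $\omega^\top(m^*)'(0)<0$. For displacements $\delta_i\perp n$ and $y\in\mathbb R$, let

$$
\Phi(\delta,y)=m_S(p^\circ+\delta)+y\,\big((z_i-z_j)^2\big)_{\{i,j\}\in S}.
$$

This map is a submersion at the origin. So there is a smooth curve through the origin with $\Phi(\delta(\eta),y(\eta))=m^*(\eta)$. Differentiating and multiplying by $\omega^\top$ gives $y'(0)\Omega(z)<0$, and hence $y'(0)>0$.

For a small fixed $\eta>0$, the configuration $p_i^*=p_i^\circ+\delta_i+\sqrt y\,z_in$ lies in $X$ and satisfies $m_S(p^*)=m^*(\eta)$. We take its edge lengths as the desired distances.

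**Phase B: the funnels.** For $k\in S$, call the upper funnel boundary *active* if $\omega_k>0$, and the lower one otherwise. Choose $\rho_k$ so that the active boundary reaches $e_k(p^\circ)$ at $t=1$ with speed $\sigma/|\omega_k|$.

This is possible with a common small $\sigma>0$. Indeed, if $\rho(0)=1$ and $\rho(1)\in(0,1)$ are fixed, every large $l$ is allowed, and $|\dot\rho(1)|=l(1-\rho(1))/(e^l-1)$ tends to zero. For $k\notin S$, take $\rho_{k,\infty}$ so close to $1$ that $e_k(p^\circ)$ lies strictly inside the limiting funnel.

**Phase C: the motion.** Put $\tau=1-t$ and consider $p(t)=p^\circ+\tau^2\zeta$ near $t=1$. For $k\in S$, the distance from $e_k$ to the active boundary is

$$
g_k=\frac{\sigma\tau}{|\omega_k|}+h_k\tau^2+O(\tau^3),\qquad
h_k=h_k^\circ-\operatorname{sgn}(\omega_k)\,(R(p^\circ)\zeta)_k ,
$$

where $h_k^\circ$ depends only on the funnel. By choosing $\zeta$ we can obtain any $h$ with $\sum|\omega_k|h_k=\sum|\omega_k|h_k^\circ$. Let $W_k=(\kappa^2-1)\rho_k$ be the funnel width. Choose

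$$
h_k=\frac{\sigma^2}{\omega_k^2}\Big(\frac1{W_k(1)}-\beta|\omega_k|\Big),
$$

with the constant $\beta$ determined by that linear condition. Then

$$
\frac1{g_k}+\frac1{W_k-g_k}=|\omega_k|\Big(\frac1{\sigma\tau}+\beta\Big)+O(\tau).
$$

For $\omega_k>0$ we have $\varepsilon_k=\ln\big(C_k^+(W_k-g_k)/(C_k^-g_k)\big)$, and (5) gives $C_k^+W_k(1)/C_k^-=(\kappa^2-1)\eta/|\omega_k|$. The other sign is symmetric. Therefore, for some constants $\alpha_k$,

$$
\operatorname{sgn}(\omega_k)\,\varepsilon_k=L+\alpha_k\tau+O(\tau^2),\qquad L=\ln\frac{(\kappa^2-1)\eta}{\sigma\tau}.
$$

Substituting in (1),

$$
\lambda_k=\omega_kL\Big(\frac1{\sigma\tau}+\beta\Big)+\frac{\omega_k\alpha_k}{\sigma}+O(\tau L).
$$

Since $R(p(t))^\top\omega=O(\tau^2)$, the reference velocity $-R^\top\lambda$ has a finite limit as $t\to1$.

Multiply $\tau^2\zeta$ by a smooth cutoff that equals $1$ near $t=1$ and is supported sufficiently close to $t=1$. The resulting motion starts at rest at $p^\circ$ and lies inside all distance funnels for $t<1$.

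Choose velocity funnels whose limiting bounds exceed $\sup\|\dot p-\dot p_{\rm des}\|$. Then the input (4) extends continuously to $[0,1]$. Take $M_i=I_6$ and $q=q^*=0$. Let $f_i=u_i-\dot v_i$, regarded as a function of time and held constant after $t=1$. Our motion solves the closed loop and reaches the active boundaries at $t=1$. ∎

### 4.4 Classification

To apply Lemma 2, we must extend a stressed placement of a subgraph to the whole graph. Two elementary lemmas do this.

**Lemma 3.** For every coplanar set $S\subseteq\mathbb B$ there is $z\in\mathbb B$ with $1\le\|z-x\|\le\sqrt2$ for all $x\in S$.

*Proof.* Write the plane as $n^\top x=h$, with $\|n\|=1$ and $0\le h\le1$. For $z=(h-1)n$ we have $\|z-x\|^2=1+\|x-hn\|^2\in[1,2]$. ∎

**Lemma 4.** Let $G$ be sparse and let $H\subseteq V$ satisfy $|E(H)|\ge2|H|-5$.

(a) Every $A\subseteq V\setminus H$ with $|A|\ge2$ contains a vertex with at most three neighbors in $A\cup H$.

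(b) Every coplanar placement of $H$ in $\mathbb B$ extends to $V$ so that all remaining edges have lengths in $[1,\sqrt2]$.

*Proof.* The degrees in $A\cup H$ of the vertices of $A$ sum to

$$
|E(A)|+|E(A\cup H)|-|E(H)|\le(2|A|-3)+(2|A|+2)<4|A| .
$$

This proves (a). By (a), we can order $V\setminus H$ after $H$ so that each of its vertices, except possibly the first, has at most three earlier neighbors. The earlier neighbors of the first lie in $H$. In all cases they are coplanar, so Lemma 3 places the vertices one at a time. ∎

**Theorem 2.** Let $G$ be connected and independent, and let $\kappa>\sqrt2$. Then (4) succeeds on $G$ if and only if $G\in\mathcal C_\kappa$.

*Proof.* Sufficiency is Theorem 1. Suppose that (4) succeeds. By Lemma 2, no configuration in $X$ has a flat stress. The same holds for configurations with edge lengths in $[1,\kappa)$, because a slight dilation moves them into $X$.

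**Step 1: $G$ is sparse.** Order the vertices so that each has at most five earlier neighbors. Suppose that $G'$ is the shortest initial segment that is not sparse, and let $v$ be its last vertex.

We claim that $G'$ is 4-colorable. Otherwise take a minimal vertex set $H$ of $G'$ that is not. It induces a connected graph of minimum degree at least four, so it contains $v$. Then

$$
|E(H)|\le2(|H|-1)-3+5=2|H| .
$$

So $H$ induces a 4-regular graph, which is $K_5$ by Brooks' theorem. This contradicts independence.

Place the four color classes of $G'$ on an equatorial square of a regular octahedron with unit edges. Extend greedily to $G$, using the six vertices of the octahedron as colors. All edges have length $1$ or $\sqrt2$. Some set $S$ in the equatorial plane spans more than $2|S|-3$ edges. This exceeds the rank of a planar rigidity matrix, so there is a flat stress, a contradiction.

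In particular, $G$ is 4-colorable and has no $K_4$.

**Step 2: $G$ has no even hole.** Otherwise place the vertices of the hole alternately at the two poles of the octahedron, and color the rest of $G$ with the equator. This gives a flat stress. Indeed, any collinear cycle has a stress, given by the reciprocals of its signed edge lengths.

**Step 3: the neighbors on a 5-hole of any outside vertex form a clique.** Let $z_0\dots z_4$ be the hole, and suppose that $z'$ is adjacent to $z_1$ and $z_4$. By Step 2, it is adjacent to $z_0$. If it is adjacent to $z_2$ or $z_3$, then by Step 2 it is adjacent to both, which violates sparsity. So the six vertices span exactly eight edges.

Place $z_4,z_0,z_1,z'$ on a unit square in $\mathbb B$. Place $z_2$ at the position of $z_4$, and $z_3$ at that of $z_1$. The complete graph on the square has a stress. If $w$ is its coefficient on the pair $z_1z_4$, replace that coefficient by $w,-w,w$ on the path $z_1z_2z_3z_4$. This is a flat stress, and Lemma 4(b) extends the placement to $G$, a contradiction.

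**Step 4: triangles require $\kappa\le2$, and 5-holes require $\kappa\le3/2$.** A cycle of length $2j+1$ can be placed on a diameter of $\mathbb B$, at the successive coordinates

$$
0,\ -1,\ \tfrac1j,\ \tfrac1j-1,\ \tfrac2j,\ \dots,\ \tfrac{j-1}j-1,\ 1 .\tag{6}
$$

Its edges have lengths $1$ and $1+1/j$. For $j\le2$, Lemma 4(b) extends this placement to $G$. Hence $\kappa\le1+1/j$.

**Step 5: $G$ has no hole of length at least seven.** Suppose that it has one. Delete vertices of degree at most three, one at a time, and stop just before the last such hole disappears. We obtain an induced subgraph $G'$, an odd hole $Z$ of length at least seven, and a vertex $v\in Z$ such that all holes of $G'-v$ have length five. By Steps 1 and 3, $G'-v$ belongs to the class $\mathcal D$ of Appendix A. We prove the following claim.

> Every nonempty $A\subseteq V(G')\setminus Z$ contains a vertex with at most one neighbor in $A$, or with at most three neighbors in $A\cup Z$.

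The claim suffices. Place $Z$ by (6), with lengths at most $4/3$. The claim orders the other vertices of $G'$ so that the earlier neighbors of each are coplanar. Lemma 3 places these vertices, and then the deleted ones in reverse order. This produces a flat stress.

Suppose that $A$ violates the claim. Let $P=Z-v$, and let $F\in\mathcal D$ be the graph induced by $A\cup P$. We show that every pyramid $Y$ of $F$ has at least two branch vertices on $P$, in the terminology of Appendix A.

By Lemma 5(a), each component $Q$ of $F-Y$ attaches to a clique $K$ of $Y$. Each $Q$ meets $P$. Otherwise $Q\subseteq A$ would contain a vertex with at most three neighbors in $A\cup Z$. This follows from Lemma 4(a) with $H=K\cup\{v\}$ if $|Q|\ge2$, and from the absence of $K_4$ if $|Q|=1$.

Since these attachments are cliques, the induced path $P$ cannot leave $Y$ and return. So $P\cap Y$ is empty or a subpath. Assume that it has at most one branch vertex. Then any middle vertex $b_i$ on $P$ is an end of this subpath.

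If the subpath is nonempty, associate a clique with each of its two ends, which may coincide. Take the attachment of the component into which $P$ continues, or the end itself if $P$ stops there. These two cliques contain every $b_i$ that lies on $P$ or has a neighbor in $F-Y$. If $P\cap Y$ is empty, there is only one component and one clique suffices.

A clique contains at most one $b_i$. So some $b_i$ belongs to $A$ and has degree two in $F$. It has at most three neighbors in $A\cup Z$, contrary to the choice of $A$.

Lemma 5(c) now shows that the contraction $F/P$ has no $K_4$ minor. Hence some vertex of $A$ has degree at most two in $F/P$. It has either at most one neighbor in $A$, or two in $A$ and none on $P$. Both cases contradict the choice of $A$, and the claim follows.

**Step 6: $G$ has no pyramid.** We now know that $G\in\mathcal D$. If $Y$ is a pyramid, place it in a plane with

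$$
a=0,\qquad c_{1,2}=\tfrac1{\sqrt2}(\sqrt7,\pm1),\qquad c_3=\tfrac1{\sqrt2}(\sqrt7+1,0),\qquad b_i=c_i/2 .
$$

All its edge lengths lie in $[1,\sqrt2]$. The planar $K_4$ on $a,c_1,c_2,c_3$ has a stress, which passes to the straight paths $ab_ic_i$. Each component of $G-Y$ attaches to a clique of $Y$, and each such clique fits in a unit ball. Applying Lemma 4(b) separately to each component gives a flat stress of $G$, a contradiction.

**Step 7.** By Lemma 5(b), $G$ is obtained by gluing edges, triangles and pentagons along nonempty cliques. Each piece can be built from any of its nonempty cliques by operations 1 and 2, and gluing preserves this property. By Step 4, the operations needed are allowed. Thus $G\in\mathcal C_\kappa$. ∎

**Corollary 1.** Let $N\ge4$. The largest number of edges of a connected independent graph on which (4) succeeds is

$$
N-1\ \ (\kappa>2),\qquad 2N-3\ \ (\sqrt2<\kappa\le2),\qquad 3N-6\ \ (1<\kappa\le\sqrt2).
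$$

*Proof.* The upper bounds follow from Theorem 2, its Step 1, and independence. They are attained by trees, by repeatedly attaching a vertex to an edge, and by repeatedly attaching a vertex to a triangle. ∎

### 4.5 Arbitrary Continuous Controllers

Call a controller *continuous* if, for agents released at rest with a fixed attitude, $p(t)$ depends continuously on $(t,p(0))$. For locally Lipschitz plants, this includes centralized, dynamic and time-varying locally Lipschitz feedback, with parameters chosen continuously from the initial state.

**Theorem 3.** Let $G$ be connected, and assume one of the following.

1. $\kappa>2$, and $G$ is independent and is not a tree.
2. $\sqrt2<\kappa\le2$, and $G$ is 4-colorable and contains $K_4$.
3. $G$ is a cycle of length $\ell\ge4$, and either $\ell$ is even or $\kappa>(\ell+1)/(\ell-1)$.

Then there are feasible distances, a compact set $\mathcal K\subset X$ and $\eta>0$ with the following property. For every continuous controller that keeps the motions from $\mathcal K$ in $X$, and every time $T$, some motion from $\mathcal K$ has $\max_k|e_k(T)|\ge\eta$.

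In particular, no continuous controller enforces funnels with $(\kappa^2-1)\rho_{k,\infty}<\eta$ for all $k$, even with a known plant and no disturbances.

*Proof.* Cases 1 and 3 use the same obstruction. Orient a cycle $v_0\dots v_{\ell-1}$, with indices modulo $\ell$. Mark the $h\ge2$ edges $v_{2j}v_{2j+1}$ with $0\le j<h$. Suppose that we have:

- a feasible target in which the marked edges are longer in total than the unmarked edges of the cycle;
- a continuous family in $X$, indexed by $(n_0,\dots,n_{h-2})\in(\mathbb S^2)^{h-1}$, whose marked edges have directions $(n_0,\dots,n_{h-2},n_*)$ with $n_*$ constant.

Let $\mathcal K$ be this family. Its map of directions into $(\mathbb S^2)^h$ meets the diagonal $\{(n,\dots,n)\}$ transversally in exactly one point. The closed loop provides a homotopy of this map, and the intersection number modulo two is a homotopy invariant (Guillemin and Pollack, 1974).

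So at time $T$ all marked edges point the same way in some motion. Since the cycle closes, their total length is at most that of the unmarked edges. This is impossible when all errors are below a suitable $\eta$.

Below we construct placements with lengths in $[1,\kappa)$, to be dilated slightly into $X$.

**Case 1.** Take a shortest cycle, $h=\lceil\ell/2\rceil$ and $I=\{v_1,v_3,\dots,v_{2h-3}\}$. The vertices of $I$ are pairwise nonadjacent. The set $U$ of their neighbors induces a 4-colorable graph:

- If $\ell=3$, then $I=\{v_1\}$. For $S\subseteq U$ with $|S|\ge2$, independence gives $|E(S)|+|S|\le3(|S|+1)-6$. So $U$ induces a sparse graph.
- If $4\le\ell\le10$, then $|I|\le4$, and the neighborhood of each vertex spans no edge.
- If $\ell\ge11$, an edge within $U$ lies on a path of length three between two vertices of $I$. This path is an arc of the cycle, since otherwise there is a cycle of length at most $3+\ell/2<\ell$. So $U$ induces a forest.

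Consider the origin together with the twelve points obtained by permuting the coordinates of $(\pm1,\pm1,0)/\sqrt2$. Their mutual distances lie in $[1,2]$, and they include a unit regular tetrahedron $\mathcal T$. Color $U$ with $\mathcal T$, and color $V\setminus(I\cup U)$ with six other points.

Let $o\in\mathcal T$ be the position of $v_{2j}$. Place $v_{2j+1}\in I$ at $o+\varrho n_j$, where

$$
\varrho=\max\Big\{1,\ \max_{o'\in\mathcal T}2n_j^\top(o'-o)\Big\}.
$$

Its squared distance from $o'\ne o$ is $1+\varrho\,(\varrho-2n_j^\top(o'-o))$. So its distance from every point of $\mathcal T$ is at least $1$, with equality for one of them. All four distances are therefore at most $2$. This is the required family.

For the target, place an odd cycle on a unit triangle among the thirteen points. For an even cycle, put $v_0$ at $(1,0,1)/\sqrt2$ and $v_1$ at $(0,1,-1)/\sqrt2$. Put $v_2,\dots,v_{\ell-1}$ alternately at $0$ and $(1,1,0)/\sqrt2$. Then $v_0v_1$ has length $\sqrt3$, and the other cycle edges have length $1$. For either parity the marked edges are longer in total. Color the rest of $G$ with six unused points.

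**Case 3.** Take $h=\lfloor\ell/2\rfloor$. Put $v_0,v_2,\dots,v_{2h-2}$ at the origin, and $v_{2j+1}$ at $n_j$ for $j\le h-2$. Fix the remaining one or two vertices so that all edges have unit length.

For the target, give the marked and unmarked edges lengths $\alpha$ and $\beta$ in $(1,\kappa)$, with $\alpha/\beta$ slightly above $(\ell-h)/h\le3/2$. The polygon inequalities hold, so this target is feasible.

**Case 2.** Let $1,2,3,4$ span a $K_4$. Place their color classes at

$$
\tfrac12(a,1,b),\quad\tfrac12(a,-1,-b),\quad\tfrac12(-a,1,-b),\quad\tfrac12(-a,-1,b),
$$

where $(a,b)$ runs around the unit circle. The squared distances are $1$, $1+a^2$ and $1+b^2$. Let $\mathcal K$ be this loop.

Since $\kappa\le2$, no triangle is collinear in $X$. So the oriented dihedral angle between the triangles $123$ and $124$ is a continuous map from $X$ to the circle. On our loop it equals $0$ when $b=0$, and $\pi$ when $a=0$. Its sine has the sign of $ab$, up to a fixed convention. Its winding number is therefore $\pm2$.

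Take as target the placement of the color classes on a regular tetrahedron. When the errors are small, the dihedral angle never equals $0$, so any loop has winding number zero. This contradicts homotopy invariance. ∎

**Remark 2.** Theorems 1 and 3 show that (4) works wherever a continuous controller can enforce all funnels, in three settings: independent graphs with $\kappa>2$, independent chordal graphs with any $\kappa$, and cycles with any $\kappa$. For the chordal case, note that such a graph is built by attaching vertices to cliques of size at most three.

**Remark 3.** Some counterexamples place non-neighbors at the same point, which the model permits. The thresholds $2$ and $\sqrt2$ do not depend on this feature. They already occur for $K_3$ and $K_4$, where every pair is constrained.

## 5. Illustrative Example

The simulation of Nikou et al. quotes $r=1$ m and $s=4$ m, with edges $\{1,2\},\{2,3\},\{2,4\}$. These values give the critical ratio $\kappa=2$.

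By Theorem 1, the edges $\{1,3\}$ and $\{3,4\}$ can be added without changing the protocol. For any $s>4$ m, Theorem 3 rules out every continuous controller on this five-edge graph. At $s=4$ m it rules out adding the sixth edge $\{1,4\}$. For $2<s\le2\sqrt2$ m, the protocol handles all six edges from every admissible configuration.

## 6. Conclusions and Future Work

For equal spheres on independent graphs, the tree assumption is necessary for continuous prescribed performance control from all admissible configurations exactly when $s>4r$. At or below this value, the protocol of Nikou et al. handles up to $2N-3$ edges. For $N\ge4$, it handles some minimally rigid graph in 3D exactly when $s\le2\sqrt2\,r$.

Two questions remain open. For $\kappa\le\sqrt2$ we have found the largest number of edges, but not all the graphs. For $\sqrt2<\kappa\le2$ we do not know whether another continuous controller can work on some independent graph outside $\mathcal C_\kappa$.

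## Appendix A

Let $\mathcal D$ be the class of $K_4$-free graphs in which every hole has length five, and the neighbors on a hole of any outside vertex form a clique. This class is closed under taking induced subgraphs.

Here a *pyramid* is an induced subgraph consisting of a triangle $c_1c_2c_3$ and three paths $ab_ic_i$. Its *branch vertices* are $a,c_1,c_2,c_3$, and its *middle vertices* are the $b_i$. The term and the style of argument come from the theory of even-hole-free graphs (Vušković, 2010). We say that a vertex *sees* its neighbors.

**Lemma 5.** Let $F\in\mathcal D$.

(a) If $Y$ is a pyramid of $F$, the neighbors in $Y$ of any component of $F-Y$ form a clique.

(b) If $F$ has no clique cutset, it is $K_1$, $K_2$, $K_3$, a pentagon or a pyramid.

(c) If $P$ is an induced path, possibly empty, that contains at least two branch vertices of every pyramid, then $F/P$ has no $K_4$ minor.

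*Proof.* Let $Z=z_0\dots z_4$ be a hole. Let $Q$ be a connected set outside $Z$ whose neighbors on $Z$ do not form a clique. We first show:

> $(*)$ $Q$ contains adjacent vertices $x,y$ such that $x$ sees exactly one vertex of $Z$, and $y$ sees exactly the two ends of the opposite edge.

Take a shortest path through $Q$ between nonadjacent vertices of $Z$. Say it is $z_1,x,\dots,y,z_4$, with interior $Q'$. The definition of $\mathcal D$ gives $x\ne y$. By minimality, the only vertex of $Q'$ that can see $z_1$ or $z_2$ is $x$, and the only one that can see $z_3$ or $z_4$ is $y$.

Let $j$ be the number of edges present among $xz_2$ and $yz_3$. Then $Q'\cup\{z_1,\dots,z_4\}$ contains a hole of length $|Q'|+4-j$. So $|Q'|=j+1$, and $j\ge1$.

If $j=2$, write $Q'=\{x,w,y\}$. The only possible chord of the cycle $xwyz_4z_0z_1$ is $wz_0$, so there is a hole of length six or four. Hence $j=1$, and by symmetry $y$ sees $z_3$ and $z_4$. The vertex $x$ does not see $z_0$, since $xz_0z_4y$ would be a hole. This proves $(*)$. Note that $Z\cup\{x,y\}$ is a pyramid.

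(a) Any two nonadjacent vertices of $Y$ lie on a common hole of $Y$. So each outside vertex sees a clique of $Y$. If a component violates (a), we may apply $(*)$ to it with $Z=ab_1c_1c_2b_2$. Up to symmetry there are three cases.

- *$x$ sees $a$, and $y$ sees $c_1,c_2$.* Since there is no $K_4$, $y$ does not see $c_3$. The six-cycle $axyc_1c_3b_3$ must then have the chord $xb_3$. Now $c_2$ sees the nonadjacent vertices $y,c_3$ of the hole $xyc_1c_3b_3$.
- *$x$ sees $b_1$, and $y$ sees $b_2,c_2$.* Then $xb_1ab_3c_3c_2y$ is a hole of length seven.
- *$x$ sees $c_1$, and $y$ sees $a,b_2$.* The six-cycle $xc_1c_3b_3ay$ must have the chord $xc_3$. Now $c_1$ sees the nonadjacent vertices $x,c_2$ of the hole $xc_3c_2b_2y$.

Each case contradicts $F\in\mathcal D$.

(b) If $F$ contains a pyramid, it equals that pyramid by (a). If it contains a hole but no pyramid, it equals that hole by $(*)$. Otherwise it is chordal, and hence complete.

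(c) We use induction on the number of vertices. Suppose that $F$ is the union of two smaller induced subgraphs $F_1,F_2$ that meet in a clique. Since $P$ is induced, each $P\cap F_i$ is an induced path or is empty. The graph $F/P$ is obtained by gluing the graphs $F_i/(P\cap F_i)$ along a clique, and such gluing creates no $K_4$ minor.

Otherwise (b) applies, and only the pyramid has a $K_4$ minor. After contracting a path through two of its branch vertices, at most three vertices have degree at least three. This excludes a $K_4$ minor. ∎
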